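# B-Stationarity without Nondegeneracy for Mathematical Programs with Linear Second-Order Cone Complementarity Constraints: A Branching SQP Method and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yamamura, Okuno, Hayashi and Fukushima proved that their smoothing SQP method for programs with linear second-order cone complementarity constraints reaches B-stationary points under nondegeneracy and a uniform nonsingularity condition. We show that their method needs both hypotheses, and we give a deterministic SQP method that needs neither. Its subproblems are convex quadratic programs (QPs). Suppose that the complementarity matrix is a Cartesian $P_0$ matrix or a feasible point is known, and that the generated points and Hessian approximations are bounded. Then every accumulation point is B-stationary, with no constraint qualification or error bound assumed. Suppose further that the gradient is locally Lipschitz and that an error bound holds, as it does for Cartesian $P$ matrices. Then an $\varepsilon$-approximate B-stationary point is found with $O(\varepsilon^{-2-\Delta/2}\log^2(1/\varepsilon))$ QPs, where $\Delta$ is the sum of $m_i-1$ over the cones of dimension $m_i\ge3$. Under the strong exponential time hypothesis, no deterministic algorithm can reduce the coefficient $1/2$ of $\Delta$, even for a single cone.

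**Key words:** *mathematical programs with equilibrium constraints, second-order cone complementarity, sequential quadratic programming, B-stationarity, complexity*

**Mathematics Subject Classification:** *65K05, 90C30, 90C33, 90C60*

## 1 Introduction

We study the mathematical program with linear second-order cone (SOC) complementarity constraints (MPSOCC)

$$
\begin{array}{ll}
\underset{x,y,z}{\text{Minimize}} & f(x,y)\\
\text{subject to} & Ax\le b,\quad z=Nx+My+q,\quad \mathcal K\ni y\perp z\in\mathcal K .
\end{array}\tag{1.1}
$$

Here $x\in\mathbb R^n$, $y,z\in\mathbb R^m$, and $f$ is continuously differentiable. The cone is $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_\ell}$, with $m_i\ge2$ and $\mathcal K^{m_i}=\{(u_1,u_2)\in\mathbb R\times\mathbb R^{m_i-1}\mid \|u_2\|\le u_1\}$.

Yamamura, Okuno, Hayashi and Fukushima [22] proposed a smoothing sequential quadratic programming (SQP) method for (1.1), which is well defined when $M$ is a Cartesian $P_0$ matrix. Their main result [22, Theorem 6.1] states that an accumulation point is B-stationary under three hypotheses:

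- **(H1)** The iterates are bounded, and the Hessian approximations are bounded and uniformly positive definite.
- **(H2)** The Jacobians of the smoothed equality constraints with respect to $(y,z)$ have uniformly bounded inverses.
- **(H3)** The accumulation point is nondegenerate, that is, strictly complementary.

They verify (H2) for Cartesian $P$ matrices. Hypothesis (H3) fails in some of their own test problems.

For complementarity over the nonnegative orthant, several methods reach B-stationary points without (H3). Fukushima and Tseng [9] assume a linear independence condition, and Nurkanović and Leyffer [19] a Mangasarian–Fromovitz condition. Kirches et al. [14] and Birgin and Martínez [3] treat bound constraints, and Hu et al. [11] give randomized methods for linear and quadratic objectives. All of these use the fact that the complementarity set is a finite union of polyhedra. This fails for an SOC of dimension at least three, where a continuum of branches meets at the vertex.

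The methods known for SOCs aim at multiplier conditions, which are compared by Ye and Zhou [24]. Yan and Fukushima [23] obtain C-stationarity. Zhu et al. [25] obtain C-stationarity under linear independence, and strong stationarity under an additional strict complementarity condition. The augmented Lagrangian method of Jia et al. [13] yields M-stationarity under a regularity condition. That of Liang et al. [17] yields K-stationarity under a Robinson-type condition or with bounded penalty parameters.

Some general methods give stronger conclusions from stronger oracles. Projected gradient descent accumulates at B-stationary points [20], but requires exact projections onto the nonconvex feasible set. The method of [2] requires global minimization of nonconvex subproblems. The random exploration of Greenstein and Hallak [10] gives directional stationarity almost surely for a Lipschitz function on a convex set. It applies to (1.1) when $M$ is a Cartesian $P$ matrix and $y$ is eliminated by solving the complementarity problem exactly.

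In this paper we remove (H2) and (H3) and keep the conclusion. The method has to change, since the method of [22] can fail when either hypothesis is dropped (Section 8). We propose a deterministic method that solves only convex QPs, and prove the following.

1. If $M$ is a Cartesian $P_0$ matrix or a feasible point is known, and the generated points and Hessian approximations are bounded, then every accumulation point is B-stationary (Theorem 6.5). This includes points at which no multipliers exist and no penalty parameter is exact.
2. If in addition $\nabla f$ is locally Lipschitz and an error bound holds, then accuracy $\varepsilon$ costs $O(\varepsilon^{-2-\Delta/2}\log^2(1/\varepsilon))$ QPs, where
$$\Delta:=\sum_{i:\,m_i\ge3}(m_i-1).$$
With another parameter choice, the method eventually solves one QP per iteration whenever all accumulation points are nondegenerate (Theorem 7.2).
3. Under the strong exponential time hypothesis, the coefficient $1/2$ is optimal among deterministic algorithms, already for one cone, $M=I$ and a linear objective (Theorem 7.3).

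The main tool is a piecewise linear model of the SOC projection that is accurate to second order uniformly up to the vertex. The subproblems have the $\ell_1$ trust-region form of Fletcher [7], and the acceptance test comes from direct search [16]. Large radii are revisited for the same purpose as in [14]. The square-root mesh size is familiar from the approximation of convex bodies [5], and the Łojasiewicz inequality was applied to equilibrium constraints in [18].

Sections 2 and 3 fix the background and the notions of stationarity. Section 4 constructs the model, Section 5 states the algorithm, and Section 6 proves convergence. Section 7 contains the complexity bounds, Section 8 gives examples, and Section 9 concludes.

We write $w=(x,y,z)$ and regard $f$ as a function of $w$. The block of $v\in\mathbb R^m$ belonging to $\mathcal K^{m_i}$ is $v^i$. The symbol $\|\cdot\|$ is the Euclidean norm, whereas the closed ball $\mathbb B(w,r)$ and the distance $\operatorname{dist}$ refer to $\|\cdot\|_\infty$.

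## 2 Preliminaries

### 2.1 Projection and Natural Residual

Let $P$ denote the Euclidean projection onto $\mathcal K$, or onto one of its factors. For a single cone, the spectral values of $u=(u_1,u_2)$ are $u_1\pm\|u_2\|$. Put $\omega(u):=u_2/\|u_2\|$, with a fixed unit vector when $u_2=0$. For $u\ne0$ put

$$
\tau(u):=\begin{cases}1&(u_1\ge\|u_2\|),\\ 0&(u_1\le-\|u_2\|),\\ \tfrac12(1+u_1/\|u_2\|)&\text{otherwise.}\end{cases}
$$

Let $\pi=(\pi_1,\pi_2)$ be the projection of $\mathbb R^2$ onto $\mathcal K^2$. The formula for $P$ in [8] can be written as

$$
P(u)=\big(\pi_1(u_1,\|u_2\|),\ \pi_2(u_1,\|u_2\|)\,\omega(u)\big),\qquad \pi_2(u_1,\|u_2\|)=\tau(u)\|u_2\|. \tag{2.1}
$$

The natural residual $\Phi(w):=y-P(y-z)$ vanishes exactly when $\mathcal K\ni y\perp z\in\mathcal K$. By Moreau's decomposition, the pair $(y-\Phi(w),z-\Phi(w))$ is always complementary.

For $\mu>0$, let $P_\mu$ apply the function $t\mapsto\frac12(t+\sqrt{t^2+4\mu^2})$ to the spectral values of each block, and put $\Phi_\mu(w):=y-P_\mu(y-z)$. We use the following facts from [8]; see also [22, Propositions 4.6 and 4.7]. The map $P_\mu$ is continuously differentiable. Its Jacobian is symmetric and block diagonal, with eigenvalues in $(0,1)$. Moreover,

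$$
\|\Phi_\mu(w)-\Phi(w)\|_\infty\le\mu. \tag{2.2}
$$

### 2.2 Cartesian $P_0$ and $P$ Matrices

**Definition 2.1.** $M$ is a *Cartesian $P_0$ matrix* if every $v\ne0$ has a block $v^i\neq0$ with $(v^i)^\top(Mv)^i\ge0$. It is a *Cartesian $P$ matrix* if this inequality can be taken strict.

The requirement $v^i\ne0$ is not written in [22, Definition 2.4], but is needed in [22, Lemma 5.1]. It ensures that $M+H$ is nonsingular for every block-diagonal positive definite $H$.

## 3 Reformulation and B-Stationary Points

Put $X:=\{x\mid Ax\le b\}$ and

$$
W:=\{w\mid x\in X,\ z=Nx+My+q\},\qquad \psi(w):=\|\Phi(w)\|_1,\qquad \theta_\alpha:=f+\alpha\psi .
$$

The feasible set of (1.1) is $\mathcal F=\{w\in W\mid\psi(w)=0\}$.

**Definition 3.1.** A point $\bar w\in\mathcal F$ is *B-stationary* if $\nabla f(\bar w)^\top d\ge0$ for every $d$ in the Bouligand tangent cone of $\mathcal F$ at $\bar w$. Equivalently, $f(w)\ge f(\bar w)-o(\|w-\bar w\|)$ as $w\to\bar w$ in $\mathcal F$.

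Thus $-\nabla f(\bar w)$ is a regular normal to $\mathcal F$, which is the strongest reading of [22, Definition 3.3].

**Definition 3.2.** Let $\varepsilon>0$ and $r\in(0,1]$. A point $w\in W$ is *$(\varepsilon,r)$-stationary* if $\psi(w)\le\varepsilon r$ and $f(w')\ge f(w)-\varepsilon r$ for all $w'\in\mathcal F\cap\mathbb B(w,r)$.

**Definition 3.3.** Block $i$ of $\bar w\in\mathcal F$ is *nondegenerate* if both spectral values of $\bar y^i-\bar z^i$ are nonzero. It is a *boundary block* if exactly one of them vanishes, and a *vertex block* if both do. The point $\bar w$ is *nondegenerate* if all its blocks are.

## 4 Piecewise Linear Approximation of the Natural Residual

Consider first a single cone. For $c\ne0$ we freeze $\omega=\omega(c)$ and $\tau=\tau(c)$, and define

$$
P_c(u):=\big(\pi_1(u_1,\omega^\top u_2),\ \pi_2(u_1,\omega^\top u_2)\,\omega+\tau(I-\omega\omega^\top)u_2\big).
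$$

This map acts as $\pi$ on a plane and as multiplication by $\tau$ on the orthogonal complement. It is therefore nonexpansive and positively homogeneous, and $P_c(c)=P(c)$. It is linear on each of the four regions determined by the signs of $u_1\pm\omega^\top u_2$.

**Lemma 4.1.** *For all $u$ and all $c\ne0$,*
$$\|P(u)-P_c(u)\|\le16\,\|u-c\|^2/\|c\| .$$

*Proof.* By homogeneity we may take $\|c\|=1$. Put $\delta:=\|u-c\|$. Nonexpansiveness bounds the left side by $2\delta$, which suffices if $\delta\ge1/8$. So let $\delta<1/8$.

If $\|c_2\|\le1/2$, then $|u_1|>\sqrt3/2-1/8>5/8>\|u_2\|$, and $u_1$ has the sign of $c_1$. Then $P(u)$ and $P_c(u)$ both equal $u$ or both equal $0$.

Now let $\|c_2\|>1/2$. Put $s:=\|u_2\|>0$, $\omega':=\omega(u)$ and $\tau':=\tau(u)$. Since $\|\omega'-\omega\|\le2\delta/\max\{s,\|c_2\|\}$, we have
$$s\|\omega'-\omega\|\le2\delta,\qquad \|\omega'-\omega\|\le4\delta .$$
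By (2.1), $\tau's$ and $\tau\|c_2\|$ are the norms of the second parts of $P(u)$ and $P(c)$. Hence
$$|\tau'-\tau|\,\|c_2\|\le\tau'\big|\|c_2\|-s\big|+\big|\tau's-\tau\|c_2\|\big|\le2\delta,$$
so that $|\tau'-\tau|\le4\delta$.

Let $\chi:=\omega^\top\omega'$, $p:=\pi(u_1,s)$ and $p':=\pi(u_1,s\chi)$. Using $p_2=\tau's$, we obtain
$$
P(u)-P_c(u)=\big(p_1-p_1',(p_2-p_2')\omega\big)-p_2(1-\chi)(0,\omega)+(\tau'-\tau)\big(0,(I-\omega\omega^\top)u_2\big).
$$
Each of the first two terms has norm at most $s(1-\chi)=\frac s2\|\omega'-\omega\|^2$. The third has norm at most $|\tau'-\tau|\,s\|\omega'-\omega\|$. The total is at most $2\delta(4\delta+4\delta)=16\delta^2$. □

Fix $\nu\in(0,1]$. Given $w\in W$, $r\in(0,1]$ and $\alpha\ge1$, we now cover the possible values of $y-z$ on $\mathbb B(w,r)$ by polyhedral cones. For block $i$ put
$$a:=y^i-z^i,\qquad\sigma:=\|a\|_\infty,\qquad U_i:=\{u\mid\|u-a\|_\infty\le2r\}.$$

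If $m_i=2$, we take the single cone $\mathbb R^2$ with center $c=(0,1)$, for which $P_c=P$. If $m_i\ge3$, we start from the following $(m_i-1)$-dimensional cubes of half-width $R$.

- If $\sigma\le4r$, we take the $2m_i$ facets of $[-1,1]^{m_i}$, and $R:=1$.
- If $\sigma>4r$, we choose $j$ with $|a_j|=\sigma$ and take the single cube $\{v\mid v_j=a_j/\sigma,\ \|v-a/\sigma\|_\infty\le R\}$, where $R:=8r/\sigma$.

We divide each of them into $J^{m_i-1}$ equal cubes, where
$$
J:=\Big\lceil\big(\alpha r^{1-\nu}/\max\{\sigma,r\}\big)^{1/2}\Big\rceil .
$$
Each small cube has a center $c$ and generates a polyhedral cone described by $2m_i-1$ inequalities.

In all cases, we then cut each cone according to the signs of $u_1\pm\omega(c)^\top u_2$, omitting any closed half-space that misses $U_i$. On each resulting *piece* $Q_i$, the map $P_c$ is given by a matrix $H_i$. A *branch* is a pair $(Q,H)$ with $Q=Q_1\times\cdots\times Q_\ell$ and $H=\operatorname{diag}(H_1,\dots,H_\ell)$. The family of all branches is denoted by $\mathcal B(w,r,\alpha)$.

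**Proposition 4.2.** *Let $U:=U_1\times\cdots\times U_\ell$ and $C_0:=1536\,m^{3/2}$.*

(a) *The cones $Q$ cover $U$, and for every branch,*
$$\alpha\|P(u)-Hu\|_1\le C_0r^{1+\nu}\qquad(u\in Q\cap U).$$

(b) *Block $i$ has at most $4$ pieces if $m_i=2$, and at most $m_i2^{m_i+2}(\alpha r^{-\nu})^{(m_i-1)/2}$ pieces otherwise.*

(c) *Let $\nu<1$, and let $w\to\bar w\in\mathcal F$ and $r\to0$ with $\alpha$ bounded. Then eventually each nondegenerate block of $\bar w$ has one piece, and each boundary block has at most two.*

*Proof.* (a) Blocks with $m_i=2$ are represented exactly, so let $m_i\ge3$. If $\sigma\le4r$, the cones cover the whole space. If $\sigma>4r$ and $u\in U_i$, then $u_j$ has the sign of $a_j$, and $t:=|u_j|$ lies in $[\sigma/2,3\sigma/2]$. Therefore
$$\|u/t-a/\sigma\|_\infty\le(\|u-a\|_\infty+|\sigma-t|)/t\le8r/\sigma,$$
and $u$ is covered.

Now let $u=tv\in U_i$, where $t\ge0$ and $v$ lies in a small cube with center $c$. In the first case $t\le6r$, and in the second $t\le3\sigma/2$. In both cases $tR^2\le96r^2/\max\{\sigma,r\}$. Since $\|c\|\ge1$, Lemma 4.1 gives
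$$\|P(u)-P_c(u)\|\le16m_i\,tR^2/J^2\le1536\,m_i\,r^{1+\nu}/\alpha .$$
Passing to the $\ell_1$ norm and summing over the blocks proves (a).

(b) For $m_i\ge3$ there are at most $8m_iJ^{m_i-1}$ pieces, and $J\le2(\alpha r^{-\nu})^{1/2}$.

(c) Let $\bar y^i\ne\bar z^i$. If $m_i\ge3$, then eventually $\sigma>4r$ and $J=1$, so there is one cone, with center $a/\sigma$. For any $m_i$, the two linear forms that cut the cone take the spectral values of $a$ at $u=a$, and vary by $O(r)$ on $U_i$. A form whose value at $a$ stays away from zero thus eventually has constant sign on $U_i$. □

## 5 Algorithm

At $w\in W$, each branch $(Q,H)\in\mathcal B(w,r,\alpha)$ gives the following subproblem in $d=(dx,dy,dz)$:

$$
\begin{array}{ll}
\underset{d}{\text{Minimize}} & \nabla f(w)^\top d+\tfrac12d^\top Bd+\alpha\,\|y+dy-H(y-z+dy-dz)\|_1\\
\text{subject to} & w+d\in W,\quad\|d\|_\infty\le r,\quad y-z+dy-dz\in Q .
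\end{array}\tag{5.1}
$$

The matrix $B$ is symmetric and positive semidefinite. With slack variables, (5.1) is a convex QP, and it has a solution whenever it is feasible. When only one branch remains near a nondegenerate point, $H=\nabla P(y-z)$ by Lemma 4.1. Then (5.1) is the $\ell_1$ trust-region form of the subproblem of [22] with $\mu=0$.

When the penalty parameter changes, the following procedure controls infeasibility.

**Procedure $\mathcal R(w,\alpha)$.**

(i) Suppose that a point $\hat w\in\mathcal F$ has been supplied. Return $w$ if $\alpha\psi(w)\le1$ and $f(w)\le f(\hat w)$. Otherwise return $\hat w$.

(ii) Suppose that no such point has been supplied. Put $\mu:=1/(2m\alpha)$, and repeat the following step as long as $\alpha\psi(w)>1$. Let $d$ minimize $\|d\|^2$ subject to $w+d\in W$ and $\Phi_\mu(w)+\Phi_\mu'(w)d=0$. Replace $w$ by $w+td$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ with
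$$\|\Phi_\mu(w+td)\|_1\le(1-t/2)\|\Phi_\mu(w)\|_1 .$$
When the loop ends, return $w$.

In both cases the output $w^+\in W$ satisfies

$$
\alpha\psi(w^+)\le1,\qquad\text{and}\qquad\theta_\alpha(w^+)\le\theta_\alpha(w)\ \text{ if }\ \alpha\psi(w)\le1. \tag{5.2}
$$

The algorithm uses the *admissible* radii $\bar r,\bar r/2,\bar r/4,\dots$ and keeps a list $\mathcal L$ of unsuccessful searches. A radius $r$ is *blocked* at $w$ if $\mathcal L$ contains a pair $(w',r)$ with $\|w-w'\|_\infty\le r/2$.

**Algorithm 1.**

**Step 0:** Choose $\nu\in(0,1]$, $\bar r\in(0,1]$, $\alpha_0\ge1$ and $w^{-1}\in W$. Set $w^0:=\mathcal R(w^{-1},\alpha_0)$, $\mathcal L:=\emptyset$ and $k:=0$.

**Step 1:** Let $r_k$ be the largest admissible radius that is not blocked at $w^k$. Choose a symmetric positive semidefinite matrix $B_k$.

**Step 2:** Solve (5.1) with $(w,r,\alpha,B)=(w^k,r_k,\alpha_k,B_k)$ for one branch after another, skipping infeasible subproblems. As soon as a computed solution $d$ satisfies
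$$\theta_{\alpha_k}(w^k+d)\le\theta_{\alpha_k}(w^k)-r_k^2, \tag{5.3}$$
set $w^{k+1}:=w^k+d$ and $\alpha_{k+1}:=\alpha_k$, and go to Step 4 (*successful iteration*). If none does, go to Step 3.

**Step 3:** If $\psi(w^k)\le r_k^{1+\nu}$, add $(w^k,r_k)$ to $\mathcal L$ and set $w^{k+1}:=w^k$ and $\alpha_{k+1}:=\alpha_k$ (*null iteration*). Otherwise set $\alpha_{k+1}:=2\alpha_k$, $w^{k+1}:=\mathcal R(w^k,\alpha_{k+1})$ and $\mathcal L:=\emptyset$ (*penalty iteration*).

**Step 4:** Increase $k$ by one and return to Step 1.

Step 2 may first test any other point of $W$ against (5.3), for instance the next iterate of the method of [22]. Our proofs use nothing about a successful iteration except (5.3) and $w^{k+1}\in W$. A maximal run of iterations with the same $\alpha_k$ is called a *stage*.

**Proposition 5.1.** *Let $M$ be a Cartesian $P_0$ matrix. Then each step of $\mathcal R$(ii) is well defined, and the procedure terminates unless it generates an unbounded sequence.*

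*Proof.* Put $V:=\nabla P_\mu(y-z)$. As in [22, Proposition 5.2], take $dx=0$ and $dz=M\,dy$. The linearized equation becomes
$$(V^{-1}-I+M)\,dy=-V^{-1}\Phi_\mu(w),$$
and its matrix is nonsingular. Hence $d$ exists, and on a bounded set $\|d\|\le C\|\Phi_\mu(w)\|_1$ for some constant $C$.

By the uniform continuity of $\Phi_\mu'$ on bounded sets,
$$\|\Phi_\mu(w+td)\|_1\le(1-t+o(t))\|\Phi_\mu(w)\|_1$$
uniformly on such a set. The step sizes are therefore bounded away from zero, and $\|\Phi_\mu\|_1$ decreases geometrically. Once $\|\Phi_\mu\|_1\le1/(2\alpha)$, inequality (2.2) gives $\alpha\psi\le1$. □

## 6 Convergence Analysis

**Assumption 1.**

(a) $M$ is a Cartesian $P_0$ matrix, or a feasible point is supplied to $\mathcal R$.

(b) The iterates $w^k$ and the points generated within $\mathcal R$ form a bounded set.

(c) $\{B_k\}$ is bounded.

As in [22], boundedness of the iterates is assumed. It can also be checked in advance.

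**Proposition 6.1.** *Assumption 1(b) holds in each of the following cases.*

(i) *A point $\hat w\in\mathcal F$ is supplied, and $\{w\in W\mid f(w)\le f(\hat w)+1\}$ is bounded.*

(ii) *$M$ is a Cartesian $P$ matrix, $X$ is bounded, and $f$ is bounded below on $W$.*

*Proof.* Within a stage, $\theta_{\alpha_k}(w^k)$ does not increase. In case (i), each stage starts with a value at most $f(\hat w)+1$, and the claim follows.

In case (ii), there is $\gamma>0$ with
$$\max_i(v^i)^\top(Mv)^i\ge\gamma\|v\|^2\qquad\text{for all }v. \tag{6.1}$$
Together with $(y^i-\Phi^i)^\top(z^i-\Phi^i)=0$, this shows that $\psi$ has bounded level sets in $W$. Each stage starts at a point with $\psi\le1$, so the values $\theta_{\alpha_k}(w^k)$ are bounded above. Since $f$ is bounded below, $\{\psi(w^k)\}$ is bounded. By (2.2), $\psi$ exceeds its initial value by at most $1$ during $\mathcal R$(ii). □

Assumption 1 is in force for the rest of this section. Let $Z$ be a compact box containing all the balls $\mathbb B(w^k,1)$, and put
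$$L:=\max_Z\|\nabla f\|_1,\qquad\Lambda:=1+\max_Zf-\min_Zf .$$
For $r\in(0,1]$ define
$$
\rho(r):=r^2+2C_0r^{1+\nu}+2\sup_{k,\ \|d\|_\infty\le r}\Big|f(w^k+d)-f(w^k)-\nabla f(w^k)^\top d-\tfrac12d^\top B_kd\Big| .
$$
The function $\rho$ is nondecreasing. Since $\nabla f$ is uniformly continuous on $Z$, we have $\rho(r)=o(r)$, and $\rho(r)\le Er$ for some constant $E$. By (5.2) and the monotonicity of $\theta_{\alpha_k}(w^k)$ within a stage,

$$
\alpha_k\psi(w^k)\le\Lambda\qquad\text{for all }k. \tag{6.2}
$$

**Lemma 6.2.** *The inequality*
$$\theta_{\alpha_k}(w)\ge\theta_{\alpha_k}(w^k)-\rho(r) \tag{6.3}$$
*holds in each of the following cases.*

(i) *Iteration $k$ is not successful, $r=r_k$, and $w\in W\cap\mathbb B(w^k,r)$.*

(ii) *The radius $r$ is blocked at $w^k$ in iteration $k$, and $w\in W\cap\mathbb B(w^k,r/2)$.*

*Proof.* (i) By Proposition 4.2(a), $w-w^k$ is feasible for the subproblem of some branch. On the feasible set of that subproblem, its objective plus $f(w^k)$ differs from $\theta_{\alpha_k}(w^k+d)$ by at most $(\rho(r)-r^2)/2$. Its computed solution $d^*$ violates (5.3). Therefore
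$$\theta_{\alpha_k}(w^k)-r^2<\theta_{\alpha_k}(w^k+d^*)\le\theta_{\alpha_k}(w)+\rho(r)-r^2 .$$

(ii) There is an earlier null iteration $j$ of the same stage with $r_j=r$ and $\mathbb B(w^k,r/2)\subseteq\mathbb B(w^j,r)$. Apply (i) to iteration $j$, and use $\theta_{\alpha_k}(w^k)\le\theta_{\alpha_k}(w^j)$. □

**Lemma 6.3.** *Let $k$ be a penalty iteration with $\delta_k:=\operatorname{dist}(w^k,\mathcal F)\le\bar r/2$. Then there is $r\in(0,1]$ with $r\le\max\{r_k,4\delta_k\}$ and*
$$\alpha_k\psi(w^k)\le L\delta_k+\rho(r).$$

*Proof.* Let $r$ be the smallest admissible radius that is at least $\max\{r_k,2\delta_k\}$. Then $r\le\max\{r_k,4\delta_k\}$, and either $r=r_k$ or $r$ is blocked at $w^k$. A point $w\in\mathcal F$ nearest to $w^k$ lies in $\mathbb B(w^k,r/2)$. Hence (6.3) gives $\alpha_k\psi(w^k)\le f(w)-f(w^k)+\rho(r)$. □

The next lemma handles the case $\alpha_k\to\infty$. It shows that repeated doubling of the penalty parameter raises the merit function by only a finite total amount.

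**Lemma 6.4.** *The sum of $r_k^2$ over the successful iterations is finite.*

*Proof.* We have $\theta_{\alpha_k}(w^k)\ge\min_Zf$. By (5.3), it suffices to show that the increases of $\theta_{\alpha_k}(w^k)$ at penalty iterations have a finite sum. We may assume that there are infinitely many penalty iterations.

Then $\alpha_k\to\infty$, and $\psi(w^k)\to0$ by (6.2). In particular, $\mathcal F\ne\emptyset$. We use the Łojasiewicz inequality [4, Corollary 2.6.7]: if $g$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $h$ does, then $|g|\le C|h|^\beta$ for some $C,\beta>0$. We apply it to $g=\operatorname{dist}(\cdot,\mathcal F)$ and $h=\psi$ on $W\cap Z$. These objects do not involve $f$, and are semialgebraic. By (6.2),
$$\delta_k\le C(\Lambda/\alpha_k)^\beta .$$

At a penalty iteration we also have $r_k^2\le r_k^{1+\nu}<\psi(w^k)\le\Lambda/\alpha_k$. For all sufficiently late penalty iterations, Lemma 6.3 thus yields
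$$
\alpha_k\psi(w^k)\le(L+4E)\,C(\Lambda/\alpha_k)^\beta+E(\Lambda/\alpha_k)^{1/2}.
$$
Along the penalty iterations, $\alpha_k$ takes each value $2^j\alpha_0$ once, so the right side is summable. In particular, $2\alpha_k\psi(w^k)\le1$ at all late penalty iterations. For these, (5.2) gives
$$\theta_{\alpha_{k+1}}(w^{k+1})\le\theta_{2\alpha_k}(w^k)=\theta_{\alpha_k}(w^k)+\alpha_k\psi(w^k),$$
which completes the proof. □

We can now prove the main theorem.

**Theorem 6.5.** *Let Assumption 1 hold. Then every accumulation point $\bar w$ of the sequence $\{w^k\}$ generated by Algorithm 1 is feasible and B-stationary for* (1.1). *More precisely,*
$$
f(w)\ge f(\bar w)-\rho\big(4\|w-\bar w\|_\infty\big)\qquad\text{for all }w\in\mathcal F\text{ with }0<\|w-\bar w\|_\infty\le\bar r/4. \tag{6.4}
$$

*Proof.* Fix an admissible radius $r$. By Lemma 6.4, only finitely many successful iterations have $r_k\ge r$. The same is true of penalty iterations, since these satisfy $r_k^2<\Lambda/\alpha_k$. Hence there is $k_0$ such that every iteration $k\ge k_0$ with $r_k\ge r$ is null.

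Take any $k\ge k_0$. As long as the radius is at least $r$, the iterations from $k$ onward leave the point unchanged, and each blocks one more radius. So there is $k'\ge k$ such that $w^{k'}=w^k$ and $r$ is blocked at $w^k$ in iteration $k'$. This has two consequences. First, $\mathbb B(w^k,r/2)$ contains a point at which $\psi\le r^{1+\nu}$. Second, by Lemma 6.2(ii),
$$f(w)\ge f(w^k)-\rho(r)\qquad\text{for all }w\in\mathcal F\cap\mathbb B(w^k,r/2).$$

Let $k\to\infty$ along a subsequence converging to $\bar w$. The first consequence shows that $\mathbb B(\bar w,r)$ contains a point at which $\psi\le r^{1+\nu}$. As $r$ is arbitrary and $W$ is closed, $\bar w\in\mathcal F$.

The second shows that $f(w)\ge f(\bar w)-\rho(r)$ whenever $w\in\mathcal F$ and $\|w-\bar w\|_\infty<r/2$. Choosing an admissible $r$ with $2\|w-\bar w\|_\infty<r\le4\|w-\bar w\|_\infty$ gives (6.4). Since $\rho(r)=o(r)$, the point $\bar w$ is B-stationary. □

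## 7 Complexity Analysis

### 7.1 Upper Bounds

The number of branches depends on $\alpha_k$. We shall see that $\alpha_k$ stays bounded under the error bound

$$
\operatorname{dist}(w^k,\mathcal F)\le\kappa\,\psi(w^k)\qquad\text{for all }k. \tag{7.1}
$$

**Proposition 7.1.** *Under Assumption 1, inequality* (7.1) *holds for some $\kappa$ in each of the following cases.*

(i) *$M$ is a Cartesian $P$ matrix.*

(ii) *Every accumulation point $\bar w$ is nondegenerate, and $I-\bar V+\bar VM$ is nonsingular for $\bar V:=\nabla P(\bar y-\bar z)$.*

Case (ii) is the condition that (H2) and (H3) impose on accumulation points in [22].

*Proof.* (i) This is the standard argument for uniform $P$-functions. Let $w\in W$. By (6.1) and [6, Proposition 3.5.10], the complementarity problem with the same $x$ has a solution $(y^*,z^*)$. Put $v:=y-y^*$. Both $(y^*,z^*)$ and $(y-\Phi,z-\Phi)$ are complementary, so
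$$(v^i-\Phi^i)^\top\big((Mv)^i-\Phi^i\big)\le0\qquad\text{for each }i.$$
With (6.1) this gives $\gamma\|v\|\le(1+\|M\|)\|\Phi(w)\|$, and (7.1) follows.

(ii) By Theorem 6.5, $\bar w$ is feasible. The map $(x,y)\mapsto(x,\Phi(x,y,Nx+My+q))$ is continuously differentiable near $(\bar x,\bar y)$, and its Jacobian there is nonsingular. The inverse function theorem gives the error bound on a neighborhood of $\bar w$ in $W$. Finitely many such neighborhoods contain all but finitely many iterates, and the remaining iterates only affect $\kappa$. □

If $\nabla f$ is locally Lipschitz, there is $C_1\ge1$ with $\rho(r)\le C_1r^{1+\nu}$ on $(0,1]$.

**Theorem 7.2.** *Let Assumption 1 hold, and let $\nabla f$ be locally Lipschitz.*

(a) *For each admissible $r$, a null iteration with $r_k=r$ occurs within the first*
$$\big(2+\log_2(\Lambda r^{-2})\big)\big(1+\Lambda r^{-2}\big)\big(2+\log_2(1/r)\big)$$
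*iterations. Its iterate is $(C_1r^\nu,r)$-stationary.*

*Suppose in addition that* (7.1) *holds.*

(b) *For all $k$,*
$$\alpha_k\le\bar\alpha:=\max\{\alpha_0,\ 4\kappa\Lambda/\bar r,\ 2L\kappa+2C_1(1+4\kappa)\}.$$
*If $\nu=1$, then for small $\varepsilon$ an $(\varepsilon,r)$-stationary point with $\varepsilon/(2C_1)<r\le\varepsilon/C_1$ is found with $O(\varepsilon^{-2-\Delta/2}\log^2(1/\varepsilon))$ QPs.*

(c) *Let $\nu<1$, and let a subsequence converge to $\bar w$. Along it, the number of QPs per iteration is $O(r_k^{-\nu\bar\Delta/2})$, where $\bar\Delta$ is the sum of $m_i-1$ over the vertex blocks of $\bar w$ with $m_i\ge3$. If all accumulation points are nondegenerate, then all but finitely many iterations solve a single QP.*

*Proof.* (a) Such an iteration exists by the proof of Theorem 6.5, and the stationarity claim follows from Lemma 6.2(i). Up to the first such iteration, $r$ is never blocked, so all radii are at least $r$.

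During this period, a penalty iteration has $\alpha_k<\Lambda r^{-2}$, so there are at most $2+\log_2(\Lambda r^{-2})$ stages. By (5.2) and (5.3), each stage contains at most $\Lambda r^{-2}$ successful iterations. A run of consecutive null iterations has decreasing radii, so its length is at most $1+\log_2(1/r)$. These three bounds give the count.

(b) Consider a penalty iteration with $\alpha_k\ge2\kappa\Lambda/\bar r$. By (6.2) and (7.1), $\delta_k\le\bar r/2$. The radius $r$ of Lemma 6.3 satisfies
$$r^{1+\nu}\le\max\{r_k^{1+\nu},4\delta_k\}\le(1+4\kappa)\psi(w^k).$$
Dividing the inequality of that lemma by $\psi(w^k)>0$ gives $\alpha_k\le L\kappa+C_1(1+4\kappa)$. Hence $\alpha_k\le\bar\alpha$ for all $k$.

In particular, $\mathcal R$ is called only finitely often. By Proposition 4.2(b), Step 2 solves $O((\bar\alpha r_k^{-\nu})^{\Delta/2})$ QPs, with a constant that depends only on $\mathcal K$. Combining this with (a) proves the bound for $\nu=1$.

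(c) By (b), there is a last stage. In it, the iterates of null iterations with a given radius $r$ are more than $r/2$ apart, so there are finitely many of them. Together with Lemma 6.4, this gives $r_k\to0$. The first claim now follows from Proposition 4.2(b) and (c). The second follows from Proposition 4.2(c), since every subsequence of $\{w^k\}$ has a convergent subsequence. □

### 7.2 A Lower Bound

Call an instance of (1.1) *normalized* if it has the following properties:

- $\ell=1$, $m\ge3$, $M=I$ and $q=0$;
- $f$ is linear, with $\|\nabla f\|_1\le m$;
- $0\in X\subseteq[-1,1]^n$, and $\|Nx\|_\infty\le1$ on $X$.

For such instances $\Delta=m-1$. The *stationarity problem* is to find, given $\varepsilon\in(0,1]$, a radius $r\in(0,1]$ and an $(\varepsilon,r)$-stationary point.

The strong exponential time hypothesis (SETH) [12] asserts that there is no $c'<1$ such that, for every fixed clause width, satisfiability of CNF formulas in $v$ variables can be decided in time $2^{c'v}\operatorname{poly}(v)$.

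**Theorem 7.3.** *Consider the stationarity problem for normalized instances.*

(a) *With suitable parameters, Algorithm 1 solves it with at most*
$$h(m)\,\varepsilon^{-2-(m-1)/2}\log^2(2/\varepsilon)$$
*linear programs, where $h(m)$ depends only on $m$.*

(b) *Assume SETH. For no constants $c<1/2$ and $C$, and no function $h$, does a deterministic algorithm solve it in time*
$$h(m)\,(S/\varepsilon)^C\,\varepsilon^{-cm},$$
*where $S$ is the bit size of the rational input and the output is rational.*

Part (a) counts subproblems in exact arithmetic, while (b) concerns running time. In the proof of (b), the encoding of discrete choices by points on spheres follows Knauer, König and Werner [15]. The splitting of the variables into groups is as in [21], and the use of homogeneity is related to [1].

*Proof.* For $w\in W$ put $w^\circ:=(x,y-\Phi(w),z-\Phi(w))$. Since $M=I$, we have $w^\circ\in\mathcal F$ and $\|w-w^\circ\|_\infty\le\psi(w)$.

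(a) Take $\nu=\bar r=1$, $B_k=0$ and $\alpha_0=m+1$, and supply $\hat w=0$. Then (7.1) holds with $\kappa=1$. The $y$ and $z$ parts of $w^\circ$ are $P(-Nx)$ and $P(Nx)$, so $\|w^\circ\|_\infty\le\sqrt m$. For $\alpha\ge m+1$ it follows that
$$\theta_\alpha(w)\ge f(w^\circ)+\psi(w)\ge\psi(w)-m^{3/2}.$$
Since $\theta_{\alpha_k}(w^k)\le f(\hat w)+1=1$, the norms $\|w^k\|_\infty$ are bounded in terms of $m$ alone. So are $L$, $\Lambda$, $C_1$ and $\bar\alpha$. Now apply Theorem 7.2(a) and (b).

(b) *The instance.* Let $s\ge4$ be a perfect square, to be fixed later. Take a CNF formula of fixed width. After adding dummy variables, it has $v=s(s-1)\beta$ variables for some integer $\beta$. Put $T:=2^\beta$ and split the variables into $s$ equal groups. Identify the assignments of each group with the points of
$$G:=\{0,1/T,\dots,(T-1)/T\}^{s-1}.$$
The rational unit vectors $a(g):=(1-\|g\|^2,2g)/(1+\|g\|^2)\in\mathbb R^s$ satisfy, for distinct $g,g'\in G$,
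$$
\|a(g)-a(g')\|^2=\frac{4\|g-g'\|^2}{(1+\|g\|^2)(1+\|g'\|^2)}\ge\frac4{s^2T^2}. \tag{7.2}
$$

Let $x=(t,\lambda)$, with one variable $\lambda_{ig}$ for each group $i$ and each $g\in G$. The polytope $X$ is defined by
$$0\le t\le1,\qquad\lambda\ge0,\qquad\sum_{g}\lambda_{ig}=t\quad(i=1,\dots,s),$$
together with one inequality for each clause: the sum of the $\lambda_{ig}$ such that assignment $g$ of group $i$ satisfies the clause is at least $t$.

Put $\xi^i:=\sum_g\lambda_{ig}a(g)$ and $\xi:=(\xi^1,\dots,\xi^s)$. Define
$$m:=s^2+1,\qquad Nx:=-(0,\xi),\qquad\gamma:=\frac1{2s^4T^2},\qquad f:=(\sqrt s-\gamma)t-2y_1 .$$
With $M=I$ and $q=0$, this instance is normalized. On $\mathcal F$ we have $y=\frac12(\|\xi\|,\xi)$ and $z=\frac12(\|\xi\|,-\xi)$. Hence $\mathcal F$ is star-shaped about $0$, and on it
$$f=(\sqrt s-\gamma)t-\|\xi\|,\qquad t\le\|w\|_\infty\le st .$$
Put $\eta:=\gamma/s$.

*The gap.* If the formula is satisfiable, place the whole weight $t$ of each group on its part of a satisfying assignment. Then $\|\xi\|=\sqrt s\,t$. So $\mathcal F$ contains a segment, from $0$ to a point with $\|w\|_\infty\ge1$, on which $f(w)\le-\eta\|w\|_\infty$.

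Suppose the formula is unsatisfiable. Take a feasible point with $t=1$, and let $g_i$ maximize $\lambda_{ig}$ over $g$. The assignment $(g_1,\dots,g_s)$ violates some clause, so $\sum_i(1-\lambda_{ig_i})\ge1$. Thus some group $i$ has $\sum_g\lambda_{ig}^2\le\lambda_{ig_i}\le1-1/s$. For this group, (7.2) gives
$$
1-\|\xi^i\|^2=\tfrac12\sum_{g,g'}\lambda_{ig}\lambda_{ig'}\|a(g)-a(g')\|^2\ge\frac2{s^3T^2}.
$$
Consequently $\|\xi\|\le\sqrt s-2\gamma$. By homogeneity, $f(w)\ge\gamma t\ge\eta\|w\|_\infty$ on all of $\mathcal F$.

*The decision.* Put $\varepsilon:=\eta/13$, and let $w$ be $(\varepsilon,r)$-stationary. Note that $\|w-w^\circ\|_\infty\le\varepsilon r$ and $|f(w)-f(w^\circ)|\le2\varepsilon r$. We claim that the formula is unsatisfiable if and only if
$$\|w\|_\infty\le r/2\qquad\text{and}\qquad f(w)\ge-2\varepsilon r. \tag{7.3}$$

Let the formula be unsatisfiable. Then $f(w)\ge f(w^\circ)-2\varepsilon r\ge-2\varepsilon r$. If $\|w\|_\infty>r/2$, then $\|w^\circ\|_\infty>r/4$. Moving $w^\circ$ a distance $r/4$ toward $0$ gives a point $w'\in\mathcal F\cap\mathbb B(w,r)$ with
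$$f(w')\le f(w)+2\varepsilon r-\eta r/4<f(w)-\varepsilon r,$$
which contradicts stationarity. So (7.3) holds.

Let the formula be satisfiable, and suppose that (7.3) holds. The point $w'$ of the above segment with $\|w'\|_\infty=r/4$ lies in $\mathbb B(w,r)$, and
$$f(w')\le-\eta r/4<-3\varepsilon r\le f(w)-\varepsilon r .$$
This is again a contradiction, and the claim is proved.

*The running time.* For fixed $s$ and fixed clause width, we have $1/\varepsilon=26s^5T^2$ and $S\le T^{2s-2}\operatorname{poly}(v)$. The instance can be built in time polynomial in $S$. After enlarging $C$ if necessary, an algorithm as in (b) would decide satisfiability in time
$$T^{\,2Cs+2c(s^2+1)}\operatorname{poly}(v).$$
Now $2^v=T^{s(s-1)}$, and the ratio of $2Cs+2c(s^2+1)$ to $s(s-1)$ tends to $2c<1$ as $s\to\infty$. A large fixed $s$, chosen independently of the clause width, therefore contradicts SETH. □

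## 8 Examples

In this section $\mathcal K=\mathcal K^3$ and $e=(1,0,0)$, and vectors are indexed by their three coordinates.

The first two examples run the method of [22] with $B_k=I$ and the smoothing function of Section 2.1. In both, $f$ is linear and $y-z$ stays constant along each step. The merit function of [22] is then affine and nonincreasing along the step, so the unit step is accepted.

**Example 8.1 (the method of [22] needs (H3)).** Let $X=[-1,1]^3$, $M=I$, $N=-I$, $q=0$ and $f=x_1/2-y_1$, and start from $w^0=0$. At a point with $x=0$ and $y=z$, we have $\nabla P_\mu(0)=\frac12I$. The linearized constraints give
$$dy=\zeta+dx/2,\qquad dz=\zeta-dx/2,\qquad\text{where }\zeta:=\mu e-y .$$
The QP objective equals $\frac34\|dx\|^2$ plus a constant, so $dx=0$. Hence $w^{k+1}=(0,\mu_ke,\mu_ke)\to0$.

Hypotheses (H1) and (H2) hold. However, $f=-t/2$ at the feasible points $(te,te,0)$ with $0\le t\le1$, so the limit is not B-stationary.

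**Example 8.2 (the method of [22] needs (H2)).** Let $X=[-1,1]$, $N=0$, $M=\operatorname{diag}(1,0,0)$, $q=-e$ and $f=y_3$, and start from $w^0=(0,e,0)$. The matrix $M$ is a Cartesian $P_0$ matrix. At $y-z=e$, the Jacobian $\nabla P_\mu(e)$ is a multiple of $I$ with factor in $(0,1)$. The subproblem therefore gives $dx=0$ and $dy=dz\in\mathbb Re$. Hence $y^{k+1}=P_{\mu_k}(e)$ and $w^k\to(0,e,0)$.

Hypotheses (H1) and (H3) hold. However, $(0,(1,0,-t),0)$ is feasible for $0\le t\le1$, so the limit is not B-stationary.

**Example 8.3 (no multipliers and no exact penalty).** Let $X=[-1,1]$, $M=0$, $z=(1,1,x)$ and $f=x+\|y-(1,-1,0)\|^2$. Feasibility forces $x=0$ and $y=t(1,-1,0)$ with $t\ge0$. The only B-stationary point is the minimizer $\bar w$, at which $t=1$.

Consider the line in $W$ through $\bar w$ given by $y=(1,-1,-x)$. Along it,
$$f=x+x^2,\qquad\psi=\sqrt{1+x^2}-1\le x^2/2,\qquad\operatorname{dist}(w,\mathcal F)\ge|x| .$$
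So the KKT conditions used in [22] fail at $\bar w$, no Lipschitz error bound holds there, and $\bar w$ is not a local minimizer of any $\theta_\alpha$ on $W$. Nevertheless, Proposition 6.1(i) and Theorem 6.5 apply. With any supplied feasible point and bounded $B_k$, Algorithm 1 converges to $\bar w$.

## 9 Conclusion

We have replaced the continuum of branches of the SOC complementarity set by finitely many polyhedral branches at each scale. Under Assumption 1, the resulting SQP method has only B-stationary accumulation points, without the nondegeneracy and nonsingularity hypotheses of [22].

The price is that an iteration may solve many QPs. Under the hypotheses of Theorem 7.2(c), this eventually happens only near degenerate points, and the number of QPs can grow without bound only because of vertex blocks. Under SETH, the coefficient $1/2$ in the worst-case exponent cannot be improved. We have not tested the method numerically, and rules for ordering and pruning the branches remain to be studied.
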